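# The Width Needed for Propagation of Chaos in Mean-Field NNs: An Entropy Formula and the Necessity of Propagator Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Glasgow and Bruna [7] asked for the exact rate of propagation of chaos for noiseless gradient flow on a given two-layer network. They also expected that a bound on the linearized propagator is necessary. We address both points for analytic activations.

First, with no stability assumption, we identify the width needed to follow the mean-field flow up to time $T$. It is governed by the least relative entropy $I$ of a change of initial law that deflects the mean-field flow. With $n$ training points, width $\tilde O(nT^3)/I$ suffices. Below order $1/I$, no method succeeds on both the given initial law and a nearby one. The same argument shows that a polynomial-time mean-field learning guarantee holds at polynomial width whenever it survives inverse-polynomial changes of the initial law.

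Second, on every instance with uniform initialization and polynomially stable neurons, the constant in the $1/m$ rate equals $\max_{t\le T}\|\Psi_{t,0}\|^2$ up to polynomial factors. The propagator bound is no longer needed if we drop either the stability of the neurons or their independence.

## 1 Introduction

We work in the setting of [7]. Neurons lie in $\mathcal S=\mathbb R^d$ or $\mathbb S^{d-1}$. Let $\mathcal H$ be the $L^2$ space of the input distribution, and write

$$\phi(w):=\sigma(w^\top\cdot)\in\mathcal H,\qquad f_\rho:=\int\phi\,d\rho,\qquad f^*(x):=\mathbb E[y\mid x].$$

Under (projected) gradient flow on half the square loss, each neuron moves by

$$\frac{d}{dt}w=b(w,f_{\rho_t}),\qquad b(w,h):=-\nabla\phi(w)^*(h-f^*).\tag{1.1}$$

On the sphere, $\nabla$ includes the projection onto the tangent space.

For an initial law $\mu$, let $F_t(\mu)\in\mathcal H$ be the output at time $t$ of the flow started from $\mu$. The mean-field output is $F_t(\rho_0)$. The width-$m$ output is $F_t(\hat\rho_0^m)$, where $\hat\rho^m_0=\frac1m\sum_i\delta_{w_i}$ and $w_i\sim\rho_0$ i.i.d. For a path $h$ in $\mathcal H$, put $\|h\|_T:=\sup_{t\le T}\|h_t\|$. Weak propagation of chaos (PoC) concerns the error

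$$\mathcal E_m:=\|F(\hat\rho_0^m)-F(\rho_0)\|_T.\tag{1.2}$$

**Question 1** ([7, Question 1]). *How does the error depend on time, width and the instance? In particular, is there a quantity $\mathcal F$ for which a squared error of order $\mathcal F/m$ is both an upper bound (**Q1.1**) and a lower bound (**Q1.2**)?*

We make one standing assumption.

**Assumption A.** *For some $C_{\rm reg}\ge4$, the map $\phi$ extends holomorphically to the points of $\mathbb C^d$ within distance $1/C_{\rm reg}$ of $\mathcal S$, with values in the complexification of $\mathcal H$. On this set $\|\phi\|\le C_{\rm reg}$, and also $\|f^*\|\le C_{\rm reg}$.*

This covers polynomial activations on the sphere with subgaussian inputs. It also covers $\tanh$ with bounded inputs, where $C_{\rm reg}=O(1+\max\|x\|+\|f^*\|)$. It does not cover ReLU.

**Notation.** We write $C\geq1$ for quantities bounded by a fixed power of $C_{\rm reg}$, and $c$ for their reciprocals. They may change from line to line and have no other dependence on the instance. $\mathrm{KL}$ is relative entropy and $\mathrm{TV}$ is total variation distance.

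On the sphere we extend $b$ to be 1-homogeneous in $w$, using $(w^\top w)^{1/2}$ as the radius. By Cauchy's estimates, $\phi$ and $b(\cdot,h)$ are holomorphic within distance $c$ of $\mathcal S$. When $\|h\|\le C_{\rm reg}$, they and their first two derivatives are bounded there by $C$.

Let $N(\eta)\ge1$ be the least dimension of a subspace of $\mathcal H$ that is within $\eta$ of every $\phi(w)$, $w\in\mathcal S$. With $n$ training points, $N\le n$. For a polynomial activation of degree $q$ and any data distribution, $N\le\binom{d+q}{q}$. On the sphere, local Taylor expansion always gives $N(\eta)\le(C\log(2/\eta))^d$ for $\eta\le1$.

### 1.1 Linearized Dynamics.

Fix an initial law $\mu$, and let $\xi_t(w)$ be the characteristic started at $w$. The local Hessian $D_t(w)$ is the derivative of $b(\cdot,F_t(\mu))$ at $\xi_t(w)$. The interaction Hessian is $H_t=G_t^*G_t$, where

$$G_tv:=\int\nabla\phi(\xi_t(w))\,v(w)\,d\mu(w)$$

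for tangent fields $v\in L^2(\mu)$. As in [7], $J_{t,s}$ is the solution map of $\dot v=D_tv$, and the propagator $\Psi_{t,s}$ is the solution map of $\dot v=(D_t-H_t)v$. Duhamel's principle gives

$$\Psi_{t,0}=J_{t,0}-\int_0^tJ_{t,s}G_s^*G_s\Psi_{s,0}\,ds.\tag{1.3}$$

We abbreviate

$$J:=J_{\max}(T)=\sup_{w\in\mathcal S}\ \sup_{s\le t\le T}\|J_{t,s}(w)\|\ge1,$$

and call the neurons *stable* when $J$ is polynomially bounded. On the sphere, the Jacobian of the extended flow maps unit normals to unit normals, so its norm on all of $\mathbb C^d$ is also at most $J$. Grönwall's inequality bounds both $J$ and $\|\Psi_{t,s}\|$ by $e^{CT}$.

### 1.2 Known conditions and lower bounds

Grönwall's inequality gives a squared error of $e^{C(1+T)}/m$ [13]. Glasgow, Wu and Bruna [9] obtained polynomial bounds from stable neurons, local strong convexity and incoherence. Glasgow and Bruna [8] obtained uniform-in-time bounds when the square root of the excess loss is integrable. Chen et al. [3] identified the Gaussian fluctuations as $m\to\infty$ at fixed time.

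The manuscript [7] reduces PoC to a bound on $\sup_{s\le t}\|\Psi_{t,s}\|$ and gives Volterra and Lyapunov criteria for such a bound. It also constructs abstract systems $(D_t,H_t)$ with bounded $J$ and exponential or stretched-exponential $\Psi$. It leaves open whether a large propagator forces a large error, since the sampling noise might never excite the unstable directions [7, Remark 2].

Existing lower bounds concern particular constructions. Han-Kwan and Nguyen [10] treat unstable Vlasov equilibria. Wang and Yang [16] construct a network that needs exponential width, and show that the limiting predictions alone do not determine the required width. To our knowledge, matching bounds for a general instance were not available.

### 1.3 Contributions and Outline.

**The required width.** Define the *deflection cost*

$$I(\varepsilon;\rho_0):=\inf\big\{\mathrm{KL}(\mu\|\rho_0):\ \|F(\mu)-F(\rho_0)\|_T>\varepsilon\big\}.\tag{1.4}$$

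It involves only infinite-width flows. Section 2 shows that $1/I$ is the required width, up to a polynomial in $N$ and $T$.

- Theorem 1 shows that a width-$m$ run agrees with a mean-field run whose initial law has relative entropy $\tilde O(NT^3/m)$. The Grönwall factor enters only through its logarithm.
- Theorem 4 and Corollary 5 give matching upper and lower bounds at every width, and the exact exponent of the failure probability. They apply whether or not the rate is $1/m$.
- Corollary 6 transfers mean-field loss guarantees to polynomial width, even when PoC fails.

**The constant $\mathcal F$ and the propagator.** Section 3 returns to the form of Question 1.

- Theorem 8 shows that the asymptotic variance, maximized over a shrinking neighborhood of $\rho_0$, bounds the error at every width.
- Theorem 10 shows that this variance is comparable to $\max_t\|\Psi_{t,0}\|^2$ for uniform initialization and stable neurons. This confirms the expectation in [7, Remark 2]. Theorem 11 gives a version at every width. Neither result depends on $N$.

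**Counterexamples.** Section 4 shows that the propagator bound is unnecessary without stable neurons, and also without independent initialization. In fixed dimension, a bound on $J$ alone suffices for a deterministic initialization that does not depend on the data.

We do not evaluate $I$ for specific learning problems. That remains a stability question about the mean-field equation.

## 2 The Required Width: Entropy Approach

### 2.1 A Representation of Finite-Width Training.

For $\varepsilon\in(0,1]$ and sufficiently large $C$, define

$$K(\varepsilon):=C\,N(\eta)\,(1+T)\log^2(1/\eta),\qquad \eta:=\varepsilon e^{-C(1+T)}.\tag{2.1}$$

With $n$ training points, $K(\varepsilon)\le Cn(1+T)(1+T+\log(1/\varepsilon))^2$.

**Theorem 1.** *For every $\rho_0$, $T\ge0$, $m\ge1$ and $\varepsilon\in(0,1]$, there is a random law $\tilde\mu$, determined by $\hat\rho_0^m$, such that*

$$\|F(\hat\rho_0^m)-F(\tilde\mu)\|_T\le\varepsilon\quad\text{almost surely},\tag{2.2}$$

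$$\mathbb P\Big(\mathrm{KL}(\tilde\mu\|\rho_0)\ge\frac{K(\varepsilon)+z}{m}\Big)\le e^{-z}\quad\text{for all }z\in\mathbb R.\tag{2.3}$$

The map $F$ is nonlinear and may be exponentially sensitive. However, its level sets are convex, and its range has polynomial metric entropy even at exponentially fine scales. We can therefore average $\hat\rho_0^m$ over all samples that produce nearly the same output path.

The conditioning step is Csiszár's argument for convex sets of measures [4]. Combining it with a covering is in the spirit of nonlinear large deviations [2]. Treating the particle system as the mean-field equation with empirical input goes back at least to Tanaka [14], and the entropy of analytic functions to Kolmogorov and Tikhomirov [11].

**Proof.** For a continuous path $h$ with $\|h\|_T\le C_{\rm reg}$, let $\xi^h_t(w)$ solve $\dot\xi=b(\xi,h_t)$ from $w$. Define

$$A_t^h(w):=\phi(\xi_t^h(w)),\qquad \mathsf d(\mu,h):=\Big\|\int A^h\,d\mu-h\Big\|_T.\tag{2.4}$$

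We have $F(\mu)=\int A^{F(\mu)}d\mu$. For fixed $h$, the defect $\mathsf d(\mu,h)$ is convex in $\mu$.

**Claim 2.** *With $\Lambda=e^{CT}$, for all $\mu$ and $h$,*

$$\Lambda^{-1}\,\mathsf d(\mu,h)\le\|F(\mu)-h\|_T\le\Lambda\,\mathsf d(\mu,h).$$

*Proof.* Put $x_t=\|F_t(\mu)-h_t\|$ and $\delta_t=\|\int A^h_t\,d\mu-h_t\|$. Grönwall's inequality for a single neuron gives

$$|x_t-\delta_t|\le\sup_w\|A_t^{F(\mu)}(w)-A_t^h(w)\|\le y_t:=C\int_0^te^{C(t-s)}x_s\,ds.$$

Hence $\delta_t\le e^{CT}\sup_sx_s$. Conversely, $\dot y=Cx+Cy\le C\delta+2Cy$, which gives $x_t\le e^{2CT}\sup_s\delta_s$. □

**Claim 3.** *The set of all paths $\{F(\mu):\mu\in\mathcal P(\mathcal S)\}$ can be partitioned into at most $e^{K(\varepsilon)}$ relatively Borel pieces of diameter at most $6\eta$.*

*Proof.* Fix $\mu$ and $t_0$. Regard the displacements of all neurons from their positions at time $t_0$ as one element of $L^\infty(\mu;\mathbb C^d)$. In this space (1.1) is an autonomous ODE. Its field is holomorphic, bounded by $C$ and $C$-Lipschitz on a ball of radius $c$. Picard iteration in complex time therefore extends $t\mapsto F_t(\mu)$ holomorphically to a disc $|t-t_0|\le\tau$ with $\tau\geq c$. The extension has norm at most $C_{\rm reg}$.

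Cut $[0,T]$ into at most $C(1+T)$ intervals of length at most $\tau/2$. On each interval, the Taylor polynomial of degree $\lceil\log_2(C_{\rm reg}/\eta)\rceil$ has error at most $\eta$. Project these polynomials onto the subspace that defines $N(\eta)$. Since $F_t(\mu)$ is an average of features, the total error is at most $2\eta$.

The resulting piecewise polynomials lie in a ball of radius $C$ in one fixed normed space, of dimension

$$M\le CN(\eta)(1+T)\log(1/\eta).$$

This ball has an $\eta$-net of size $(C/\eta)^M$. Assign each path to the first net point within distance $3\eta$. □

The partition divides the sample space into at most $e^{K(\varepsilon)}$ events, according to the piece containing $F(\hat\rho_0^m)$. On each such event $E$ of positive probability, set

$$\tilde\mu:=\mu_E:=\mathbb E[\hat\rho_0^m\mid E].$$

Fix a path $h$ in the corresponding piece. By Claim 2, $\mathsf d(\hat\rho_0^m,h)\le6\Lambda\eta$ on $E$. Convexity gives $\mathsf d(\mu_E,h)\le6\Lambda\eta$, and Claim 2 then gives $\|F(\mu_E)-h\|_T\le6\Lambda^2\eta$. Since $12\Lambda^2\eta\le\varepsilon$, this proves (2.2).

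The event $E$ is invariant under permutations of the neurons, so every marginal of $\mathbb P(\cdot\mid E)$ equals $\mu_E$. Relative entropy with respect to a product measure is superadditive. Thus

$$m\,\mathrm{KL}(\mu_E\|\rho_0)\le\mathrm{KL}\big(\mathbb P(\cdot\mid E)\,\|\,\rho_0^{\otimes m}\big)=\log\frac1{\mathbb P(E)}.$$

The event in (2.3) is therefore a union of at most $e^{K(\varepsilon)}$ events, each of probability at most $e^{-K(\varepsilon)-z}$. □

### 2.2 Implications for the Width.

Write $I(\varepsilon)=I(\varepsilon;\rho_0)$.

**Theorem 4.** *For every instance, every $T$, and all $\varepsilon,\varepsilon'\in(0,1]$, the following hold.*

1. *For every $m$,*
$$\mathbb P(\mathcal E_m>\varepsilon+\varepsilon')\le\exp\big(K(\varepsilon')-mI(\varepsilon)\big).\tag{2.5}$$

2. *If $m<1/(8I(2\varepsilon))$, there is a law $\rho_1$ with $\mathrm{KL}(\rho_1\|\rho_0)\le1/(8m)$ and the following property. For any rule $\hat F$ that maps $m$ sampled neurons to a path, including gradient flow itself,*
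$$\max_{j\in\{0,1\}}\ \mathbb P_{w_i\sim\rho_j}\big(\|\hat F-F(\rho_j)\|_T>\varepsilon\big)\ge\frac38.\tag{2.6}$$

3. *At $\rho_0$ itself, if $I$ is continuous at $\varepsilon$, then*
$$\lim_{m\to\infty}\frac1m\log\mathbb P(\mathcal E_m>\varepsilon)=-I(\varepsilon).\tag{2.7}$$

Item (2) is Le Cam's two-point method, in the modulus-of-continuity form of Donoho and Liu [5]. Item (3) is the usual Sanov asymptotics. The new point is item (1): ordinary training meets these classical limits up to the polynomial $K$.

**Proof.** For item (1), apply Theorem 1 with accuracy $\varepsilon'$. If $\mathcal E_m>\varepsilon+\varepsilon'$, then $\|F(\tilde\mu)-F(\rho_0)\|_T>\varepsilon$, and so $\mathrm{KL}(\tilde\mu\|\rho_0)\ge I(\varepsilon)$. Now use (2.3).

For item (2), choose $\rho_1$ with $m\,\mathrm{KL}(\rho_1\|\rho_0)\le1/8$ and $\|F(\rho_1)-F(\rho_0)\|_T>2\varepsilon$. Pinsker's inequality gives $\mathrm{TV}(\rho_1^{\otimes m},\rho_0^{\otimes m})\le1/4$. If (2.6) failed, the event $\|\hat F-F(\rho_0)\|_T\le\varepsilon$ would have probability above $5/8$ under $\rho_0$ and below $3/8$ under $\rho_1$. This is a contradiction.

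For item (3), the upper bound follows from item (1) with $\varepsilon-\varepsilon'$ in place of $\varepsilon$, when $K(\varepsilon')<\infty$. In general it follows from Sanov's theorem. Indeed, $F$ is weakly continuous by Claim 2, since $A^h_t(w)$ is bounded and Lipschitz in $(t,w)$.

For the lower bound, take any $\mu$ admissible in (1.4), and let $E=\{\|F(\hat\rho_0^m)-F(\rho_0)\|_T>\varepsilon\}$. Weak continuity gives $\mu^{\otimes m}(E)\to1$. The data-processing inequality gives

$$\mu^{\otimes m}(E)\log\frac1{\rho_0^{\otimes m}(E)}\le m\,\mathrm{KL}(\mu\|\rho_0)+\log2.$$

Divide by $m$, take the limit, and optimize over $\mu$. □

Items (1) and (2) give an equivalence once PoC is required on a neighborhood. Let $B_\delta$ be the total variation ball of radius $\delta$ around $\rho_0$. Let $m^*(\varepsilon,\delta)$ be the least width at which the error is at most $\varepsilon$ with probability at least $2/3$, for every initial law in $B_\delta$. Let

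$$W(\varepsilon,\delta):=\sup_{\mu\in B_\delta}\frac1{I(\varepsilon;\mu)}.$$

**Corollary 5.** *For all $\varepsilon,\delta\in(0,1]$,*

$$m^*(2\varepsilon,\delta)\le1+(K(\varepsilon)+2)\,W(\varepsilon,\delta),\qquad W(2\varepsilon,\delta)\le\max\{8m^*(\varepsilon,2\delta),\ \delta^{-2}\}.\tag{2.8}$$

**Proof.** The first bound follows from (2.5), since $K$ does not depend on the initial law. For the second, let $m=m^*(\varepsilon,2\delta)$. Suppose some $\mu\in B_\delta$ has $I(2\varepsilon;\mu)<\min\{1/(8m),\delta^2\}$. Apply Theorem 4(2) at $\mu$, choosing the second law with relative entropy below $\delta^2$. Both laws lie in $B_{2\delta}$ by Pinsker's inequality. One of them fails with probability at least $3/8>1/3$, which contradicts the definition of $m$. □

Thus, when $N$, $T$ and $C_{\rm reg}$ are polynomial, polynomial width suffices on an inverse-polynomial neighborhood exactly when the deflection cost is inverse-polynomial on such a neighborhood, up to constant factors in $\varepsilon$ and $\delta$. Moreover, success at one width with constant probability implies success at all polynomially larger widths with exponentially high probability, by (2.5).

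**Remark 1.** *The factor $N$ is necessary. Take $\sigma(s)=s$, isotropic inputs, uniform $\rho_0$ on the sphere and $T=0$, so that $N\le d$. The bound $\mathbb Ee^{v^\top w}\le e^{\|v\|^2/(2d)}$ gives $I(\varepsilon)\ge d\varepsilon^2/2$. The error is of order $m^{-1/2}$, so the required width is at least of order $N/I$. We do not claim that the power $T^3$ is optimal.*

### 2.3 Implications for the Loss.

A learning guarantee does not require the two output paths to stay close. Let $r(\mu):=\|F_T(\mu)-f^*\|$ be the root excess loss at time $T$.

**Corollary 6.** *Let $\varepsilon,\delta\in(0,1]$ and $z>0$.*

1. *Suppose $r(\mu)\le r_0$ whenever $\mathrm{KL}(\mu\|\rho_0)\le\delta$. If $m\ge(K(\varepsilon)+z)/\delta$, then $r(\hat\rho_0^m)\le r_0+\varepsilon$ with probability at least $1-e^{-z}$.*

2. *For every instance there is $\rho'\in B_\delta$ such that, for every $m$, a network sampled from $\rho'$ satisfies*
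$$r(\hat\rho_0^m)\le r(\rho')+\varepsilon+\frac{2C_{\rm reg}}\delta\sqrt{\frac{K(\varepsilon)+z}{2m}}$$
*with probability at least $1-e^{-z}$.*

**Proof.** Item (1) is immediate from Theorem 1.

For item (2), the function $r$ takes values in $[0,2C_{\rm reg}]$. By Claim 2 it is continuous on the complete metric space $(\mathcal P(\mathcal S),\mathrm{TV})$. Put $\kappa=2C_{\rm reg}/\delta$. Ekeland's principle [6], applied to $-r$, gives a law $\rho'$ with

$$r(\rho')\ge r(\rho_0)+\kappa\,\mathrm{TV}(\rho',\rho_0),\qquad r(\mu)\le r(\rho')+\kappa\,\mathrm{TV}(\mu,\rho')\quad\text{for all }\mu.$$

The first inequality places $\rho'$ in $B_\delta$. Apply Theorem 1 at $\rho'$, and then the second inequality and Pinsker's inequality with $\mu=\tilde\mu$. □

The law $\rho'$ may have a worse mean-field loss than $\rho_0$. Item (2) says that any advantage in loss of infinite width over polynomial width can be removed by a small change of the initial law.

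## 3 Variance Formula

### 3.1 The Constant in Question 1

Fix an initial law $\mu$, with the objects of Section 1.1. Define operators on $\mathcal H$ by

$$\gamma_{t,s}(w):=\nabla\phi(\xi_t(w))\,J_{t,s}(w)\,\nabla\phi(\xi_s(w))^*,\qquad\Gamma_{t,s}:=\int\gamma_{t,s}\,d\mu=G_tJ_{t,s}G_s^*.$$

For a continuous source $e$, the Volterra equation

$$x_t=e_t-\int_0^t\Gamma_{t,s}x_s\,ds\tag{3.1}$$

has the unique solution

$$x_t=e_t-\int_0^tG_t\Psi_{t,s}G_s^*e_s\,ds.\tag{3.2}$$

Indeed, $Y_t=-\int_0^tJ_{t,s}G_s^*x_s\,ds$ satisfies $x=e+GY$ and $\dot Y=(D-H)Y-G^*e$.

Let $u_t(w)$ be the solution with source $\phi(\xi_t(w))-F_t(\mu)$. It has mean zero under $\mu$. Define

$$\mathcal F(t,\mu):=\int\|u_t(w)\|^2\,d\mu(w).\tag{3.3}$$

**Lemma 7.** *For any law $\nu$, let $g=F(\nu)-F(\mu)$ and $\zeta=\int_0^T\sup_{t\in[s,T]}\|\int\gamma_{t,s}\,d(\nu-\mu)\|\,ds$. Then for $t\le T$,*

$$\Big\|g_t-\int u_t\,d\nu\Big\|\le C(1+T)\max_{s\le t}\|\Psi_{t,s}\|\Big(\zeta\|g\|_s+(1+T)^4J^4\|g\|_s^2\Big).\tag{3.4}$$

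**Proof.** Put $a=(1+T)J$ and $h=F(\mu)$. We first show that for every $w$,

$$\Big\|A_t^{h+g}(w)-A_t^h(w)+\int_0^t\gamma_{t,s}(w)g_s\,ds\Big\|\le Ca^4\|g\|_t^2.\tag{3.5}$$

The difference $\Delta_s=\xi_s^{h+g}(w)-\xi^h_s(w)$ starts at zero and satisfies

$$\dot\Delta_s=D_s\Delta_s-\nabla\phi(\xi_s)^*g_s+O\big(C\|\Delta_s\|^2+C\|\Delta_s\|\|g_s\|\big).$$

Suppose $\|g\|_t\le c/a^2$. Duhamel's principle and a continuity argument give $\|\Delta_s\|\le Ca\|g\|_t$ on $[0,t]$. The quadratic terms then contribute at most $Ca^3\|g\|_t^2$ to $\Delta_t$, and expanding $\phi$ gives (3.5). If instead $\|g\|_t>c/a^2$, then (3.5) holds because its left side is at most $C+Ca\|g\|_t$.

Integrate (3.5) against $\nu$. This shows that $g-\int u\,d\nu$ solves (3.1) with a source satisfying $\|e_s\|\le\zeta\|g\|_s+Ca^4\|g\|_s^2$. Now apply (3.2). □

We use two elementary moment bounds. If $\bar X$ is the average of $m$ independent copies of a centered Hilbert-valued variable $X$, expanding the fourth power gives

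$$\mathbb E\|\bar X\|^4\le3m^{-2}(\mathbb E\|X\|^2)^2+m^{-3}\,\mathbb E\|X\|^4.\tag{3.6}$$

Suppose $X_t$ is centered and $\|X_t\|,\|\dot X_t\|\le B$ on an interval of length at most $T$. Bounding a supremum by the initial value plus the integral of the derivative gives

$$\big(\mathbb E\sup_t\|\bar X_t\|^4\big)^{1/4}\le2(1+T)B/\sqrt m.\tag{3.7}$$

**Theorem 8.** *For every instance, the following hold.*

1. $\lim_{m\to\infty}m\,\mathbb E\|F_t(\hat\rho_0^m)-F_t(\rho_0)\|^2=\mathcal F(t,\rho_0)$.

2. *Let $m\ge1$, $z>0$ and $K=K(m^{-1/2})$. With probability at least $1-e^{-z}$,*
$$\mathcal E_m^2\le\frac{2+20(K+z)\bar{\mathcal F}}{m},\qquad\bar{\mathcal F}:=\sup\Big\{\mathcal F(t,\mu):\ t\le T,\ \mathrm{KL}(\mu\|\rho_0)\le\frac{K+z}m\Big\}.\tag{3.8}$$

Item (1) is the variance in the central limit theorem of [3], and it gives the lower bound sought in **Q1.2**. Item (2) answers **Q1.1** with the same functional, at every width. A direct linearization, without stability assumptions, would reach only widths $m\ge e^{CT}$.

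**Proof.** For item (1), apply Lemma 7 with $\mu=\rho_0$ and $\nu=\hat\rho_0^m$. By Claim 2 and (3.7), $\|g\|_T$ is $O(m^{-1/2})$ in $L^4$. So is $\zeta$, by (3.7) in the Hilbert–Schmidt norm. Here the constants depend on the instance and on $T$. Thus $g_t=\frac1m\sum_iu_t(w_i)+O(1/m)$ in $L^2$.

For item (2), take $\mu$ in the entropy ball, with density $p=d\mu/d\rho_0$. The mixtures $\mu_\theta=(1-\theta)\rho_0+\theta\mu$ lie in the same ball, by convexity. Let $u^\theta$ be the function $u$ associated with $\mu_\theta$. Applying Lemma 7 to nearby mixtures gives

$$\frac d{d\theta}F_t(\mu_\theta)=\int u_t^\theta\,(p-1)\,d\rho_0.$$

By Cauchy–Schwarz, $\theta(1-\theta)(1+\sqrt p)^2\le1-\theta+\theta p$. Hence

$$\Big\|\frac d{d\theta}F_t(\mu_\theta)\Big\|^2\le\bar{\mathcal F}\int\frac{(p-1)^2}{1-\theta+\theta p}\,d\rho_0\le\frac{\bar{\mathcal F}}{\theta(1-\theta)}\int(\sqrt p-1)^2d\rho_0\le\frac{\bar{\mathcal F}\,\mathrm{KL}(\mu\|\rho_0)}{\theta(1-\theta)}.$$

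Taking square roots and integrating over $\theta$ gives $\|F(\mu)-F(\rho_0)\|_T^2\le\pi^2\bar{\mathcal F}\,\mathrm{KL}(\mu\|\rho_0)$. Apply this to the law $\tilde\mu$ from Theorem 1, with $\varepsilon=m^{-1/2}$. □

### 3.2 Necessity of the Propagator Bound

For the rest of the paper, $\mathcal S=\mathbb S^{d-1}$ with $d\ge2$, and $\rho_0$ is uniform. Write $\mathcal F(t)=\mathcal F(t,\rho_0)$ and

$$\lambda(t):=\max_{s\le t}\|\Psi_{s,0}\|\ge1.$$

We will see that the propagator controls the gradient of $u_t$, whereas the error measures the variance of $u_t$. A large propagator could therefore be hidden only by rapid oscillation of $u_t$. The next lemma excludes this for stable neurons.

**Lemma 9.** *Let $\varrho=c/((1+T)J^2)$. For every orthonormal pair $(w,e)$ and every $t\le T$, the function $\theta\mapsto\phi(\xi_t(w\cos\theta+e\sin\theta))$ extends holomorphically to $|\mathrm{Im}\,\theta|\le\varrho$, with norm at most $C_{\rm reg}$.*

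**Proof.** A complex starting point of this form is within $2\varrho$ of a real one. While their characteristics remain within distance $c$, their difference satisfies

$$\|\Delta_t\|\le2J\varrho+CJ\int_0^t\|\Delta_s\|^2ds.$$

By the choice of $\varrho$ and a continuity argument, $\|\Delta_t\|\le4J\varrho$ on $[0,T]$. The complex characteristic therefore stays in the domain of $b$ and $\phi$, and depends holomorphically on its starting point. □

**Theorem 10.** *For every instance and every $t\le T$,*

$$\mathcal F(t)\le C\|\Psi_{t,0}\|^2,\qquad\lambda(T)^2\le Cd\,(1+T)^6J^6\Big(1+\max_{s\le T}\mathcal F(s)\Big).\tag{3.9}$$

*In particular, for stable neurons the asymptotic PoC constant is polynomially bounded if and only if $\|\Psi_{t,0}\|$ is.*

**Proof.** Let $v$ be a tangent field. Differentiating the equation for $u$ in $w$ shows that $\int\nabla u_t\,v\,d\rho_0$ solves (3.1) with source $G_tJ_{t,0}v$. By (1.3), so does $G_t\Psi_{t,0}v$. Thus $\nabla u_t$ is the integral kernel of $G_t\Psi_{t,0}$, and

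$$\int\|\nabla u_t\|_{\rm HS}^2\,d\rho_0=\|G_t\Psi_{t,0}\|_{\rm HS}^2.\tag{3.10}$$

The sphere has spectral gap $d-1$, and $\|G_t\|_{\rm HS}^2\le C(d-1)$. The Poincaré inequality therefore gives the first bound in (3.9).

For the second bound, restrict $u_t$ to a great circle, and let $\hat u_j$ be its Fourier coefficients. By Lemma 9, (3.2) and Grönwall's inequality, the restriction is holomorphic on the strip $|\mathrm{Im}\,\theta|\le\varrho$ and bounded there by $e^{C(1+T)}$. Hence

$$\|\hat u_j\|\le e^{C(1+T)-\varrho|j|}.$$

Since $\log(1/\varrho)\le C(1+T)$, we can choose $k\le C(1+T)/\varrho\le C(1+T)^2J^2$ so that $\sum_{|j|>k}j^2\|\hat u_j\|^2\le1$. Parseval's identity gives

$$\frac1{2\pi}\int\|\partial_\theta u_t\|^2d\theta\le1+\frac{k^2}{2\pi}\int\|u_t\|^2d\theta.$$

Average over a uniformly random great circle. Its position and direction form a uniform orthonormal pair at every $\theta$, so (3.10) yields

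$$\|G_t\Psi_{t,0}\|_{\rm HS}^2\le(d-1)\big(1+k^2\mathcal F(t)\big).$$

Finally, (1.3) gives $\lambda(T)\le J\big(1+CT\max_{s\le T}\|G_s\Psi_{s,0}\|\big)$. Combining the last two bounds proves the claim. □

### 3.3 Necessity at Every Width

At finite width, the nonlinear errors made at time $s$ are amplified by $\Psi_{t,s}$. To account for this, define

$$R:=\max_{s\le t\le T}\frac{\|\Psi_{t,s}\|\,\lambda(s)}{\lambda(t)}\ge1.$$

This factor allows exponential growth. It is polynomial whenever $\|\Psi_{t,s}\|$ is within polynomial factors of $e^{\chi(t)-\chi(s)}$ for some nondecreasing $\chi$. The systems in [7, Proposition 7] are of this type, since they are periodic after a change of time.

**Theorem 11.** *There is an absolute constant $\alpha$ such that, with $Q=(C_{\rm reg}\,d\,(1+T)JR)^\alpha$, every width $m$ satisfies*

$$\frac1Q\min\Big\{1,\frac{\lambda(T)^2}m\Big\}\le\frac1m+\mathbb E\,\mathcal E_m^2\le Q\min\Big\{1,\frac{\lambda(T)^2}m\Big\}.\tag{3.11}$$

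*If $\min\{m,\lambda(T)^2\}\ge Q$, then $\mathcal E_m^2$ is at least the left side with probability at least $1/32$.*

So when $J$ and $R$ are polynomial, a superpolynomial propagator forces a superpolynomial width for accuracy $1/Q$, at $\rho_0$ itself. The proof uses the standard passage from linear to nonlinear instability (compare [10]). Theorem 10 supplies the fact that the instability is excited.

**Proof.** Let $g=F(\hat\rho_0^m)-F(\rho_0)$ and $S_t=\frac1m\sum_iu_t(w_i)$, and let $\zeta$ be as in Lemma 7. Define

$$Z:=1+\sqrt m\,\zeta+\sqrt m\sup_{t\le T}\frac{\|S_t\|}{\lambda(t)},\qquad x(t):=\sqrt m\sup_{s\le t}\frac{\|g_s\|}{\lambda(s)}.$$

Choose $q\ge\max\{100,C_{\rm reg}^2\}$, a fixed power of $C_{\rm reg}d(1+T)JR$, so that for all $t\le T$,

$$\sup_w\|u_t(w)\|\le q\lambda(t),\qquad\mathbb EZ^2\le q,\qquad\lambda(t)^2\le q\Big(1+\max_{s\le t}\mathcal F(s)\Big),\tag{3.12}$$

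$$\|g_t-S_t\|\le q\big(Zx(t)+x(t)^2\big)\frac{\lambda(t)^2}m.\tag{3.13}$$

We check that this is possible.

- The first bound in (3.12) follows from (3.2) and $\|\Psi_{t,s}\|\le R\lambda(t)$.
- For the second, $\gamma_{t,s}$ and $\partial_t\gamma_{t,s}$ have Hilbert–Schmidt norm at most $C\sqrt d\,J$. Differentiating (3.1) then bounds $\|\dot u_t\|/\lambda(t)$ polynomially. Also $0\le\dot\lambda\le C\lambda$ almost everywhere. Apply (3.7) to $u_t/\lambda(t)$, and to $\gamma_{t,s}-\Gamma_{t,s}$ for each $s$.
- The third is Theorem 10.
- Bound (3.13) follows from Lemma 7, using $\|g\|_s\le x(t)\lambda(s)/\sqrt m$ and $\|\Psi_{t,s}\|\lambda(s)^2\le R\lambda(t)^2$.

Now $x(0)\le Z$, and (3.13) gives $x(t)\le Z+q(Zx(t)+x(t)^2)\lambda(t)/\sqrt m$. By continuity, for any $T'\le T$,

$$\frac{qZ\lambda(T')}{\sqrt m}\le\frac17\quad\Longrightarrow\quad x(T')\le2Z\ \text{ and }\ \|g-S\|_{T'}\le\frac{6qZ^2\lambda(T')^2}m.\tag{3.14}$$

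Set $Q=q^{11}$. For the upper bound, take $T'=T$. By Markov's inequality, the hypothesis of (3.14) fails with probability at most $49q^3\lambda(T)^2/m$. When it holds, $\mathcal E_m\le2Z\lambda(T)/\sqrt m$. In all cases $\mathcal E_m\le2C_{\rm reg}$. These facts give the upper bound in (3.11).

For the lower bound we may assume $\min\{m,\lambda(T)^2\}\ge Q$, since otherwise the term $1/m$ suffices. Choose $T'$ with

$$\lambda(T')=\ell:=\min\{\lambda(T),\sqrt m/q^4\}.$$

Then $\ell^2\ge2q$, so (3.12) gives a time $t\le T'$ with $\mathcal F(t)\ge\ell^2/(2q)$. By (3.6) and (3.12),

$$\mathbb E\|S_t\|^4\le(3+2q^3/m)(\mathcal F(t)/m)^2\le4(\mathcal F(t)/m)^2.$$

The Paley–Zygmund inequality gives $\|S_t\|\ge\ell/(2\sqrt{qm})$ with probability at least $1/16$. Also $Z^2\le32q$ with probability at least $31/32$. On the intersection of these events, (3.14) applies and gives

$$\|g_t-S_t\|\le\frac{192q^2\ell^2}m\le\frac\ell{4\sqrt{qm}}.$$

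Thus, with probability at least $1/32$,

$$\mathcal E_m^2\ge\frac{\ell^2}{16qm}\ge\frac1{16q^9}\min\Big\{1,\frac{\lambda(T)^2}m\Big\}.$$

This proves both lower bounds. □

## 4 Counterexamples

The necessity results use stable neurons and independent sampling. We show that neither can be dropped. Without stable neurons, the expectation in [7, Remark 2] is false.

**Proposition 12.** *In every dimension $d\ge2$ there is an instance with uniform initialization such that $\|\Psi_{t,0}\|\ge e^t$ for all $t$, while $\mathbb E\,\mathcal E_m^2\le4(1+T)^2/m$ for all $T$ and $m$.*

**Proof.** Take $\sigma(s)=s$ and the single data point $x=e_1$ with label $2$. Then

$$\dot w=(2-F_t)\big(e_1-(e_1^\top w)\,w\big),\qquad|F_t|\le1.$$

The point $-e_1$ is fixed, and $\|J_{t,0}(-e_1)\|=\exp\int_0^t(2-F_s)\,ds\ge e^t$. By (1.3), $\Psi_{t,0}-J_{t,0}$ is compact. Unit-norm fields concentrating at $-e_1$ converge weakly to zero, so testing on them gives $\|\Psi_{t,0}\|\ge e^t$.

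For any initial law $\mu$, the flow is solved by $F_t(\mu)=M_\mu(\tau_t)$, where

$$M_\mu(\tau):=\int\tanh\big(\operatorname{artanh}(e_1^\top w)+\tau\big)\,d\mu(w),\qquad\dot\tau=2-M_\mu(\tau),\qquad\tau_0=0.$$

The function $M_\mu$ is nondecreasing and 1-Lipschitz. Let $\kappa$ be the uniform distance between the distribution functions of $e_1^\top w$ under $\hat\rho_0^m$ and $\rho_0$. Integration by parts gives $\sup_\tau|M_{\hat\rho_0^m}-M_{\rho_0}|\le2\kappa$.

By monotonicity, the two clocks $\tau_t$ differ by at most $2\kappa t$. Hence $\mathcal E_m\le2\kappa(1+T)$. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\kappa>s)\le2e^{-2ms^2}$ [12] gives $\mathbb E\kappa^2\le1/m$. □

Next, [7, Q3.3] asks whether a bound on $J_{\max}$ alone suffices for PoC. For independent neurons, Theorem 10 shows that the propagator must be bounded as well. For suitably correlated neurons in fixed dimension, the answer is yes.

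A *spherical $k$-design* is a finite set on which every polynomial of degree at most $k$ has the same average as on the sphere. Bondarenko, Radchenko and Viazovska [1] proved that $k$-designs with $m$ points exist on $\mathbb S^{d-1}$ for all $m\ge\beta_dk^{d-1}$, where $\beta_d$ depends only on $d$. Moment matching was used to preserve training dynamics in [15]. The point here is the polynomial dependence on $T$.

**Proposition 13.** *There is $\alpha_d$, depending only on $d$, with the following property. Let $\varepsilon\in(0,1]$, and initialize the network at a spherical $k$-design with*

$$k\ge\alpha_d\,C\,(1+T)J^2\big(1+T+\log(1/\varepsilon)\big).$$

*Then $\mathcal E_m\le\varepsilon$. For fixed $d$, width $\mathrm{poly}(T,J,\log(1/\varepsilon))$ therefore suffices, however large $\Psi$ is.*

**Proof.** Fix $t\le T$ and let $U=\phi\circ\xi_t$. Its spherical harmonic component of degree $j$ is

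$$U_j(w)=n_j\int P_j(w^\top v)\,U(v)\,d\rho_0(v).$$

Here $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$, so that $|P_j|\le1$ on $[-1,1]$, and $n_j=O_d(j^{d-2})$ for $j\geq 1$.

Fix $w$, and average $U(w\cos\theta+e\sin\theta)$ over unit vectors $e\perp w$. The result is even in $\theta$. By Lemma 9, it is holomorphic and bounded by $C_{\rm reg}$ for $|\mathrm{Im}\,\theta|\le\varrho$. Truncating its cosine series approximates it, within $Ce^{-\varrho j}/\varrho$, by a polynomial in $\cos\theta$ of degree less than $j$. Such a polynomial is orthogonal to $P_j$, so

$$\sup_w\|U_j(w)\|\le Cn_je^{-\varrho j}/\varrho.$$

The design integrates $U_0,\dots,U_k$ exactly. Hence

$$\mathsf d\big(\hat\rho_0^m,F(\rho_0)\big)\le\sum_{j>k}Cn_je^{-\varrho j}/\varrho\le O_d\big(C\varrho^{-d}e^{-\varrho k/2}\big)\le\varepsilon/\Lambda,$$

where the last step uses the choice of $k$. Claim 2 completes the proof. □
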